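# A converse Lyapunov theorem for the robust finite time stabilization of integrator chains by homogeneous feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmouche, Laghrouche and Chitour made a finite time stabilizer $u_0$ of a pure integrator chain robust to bounded uncertainty by adding a multiple of its own sign. Their proof needs a Lyapunov function that satisfies a geometric condition. In this paper, we ask whether this condition is necessary. We consider chains of any length $r\ge2$ and continuous feedbacks $u_0$ that make the pure chain homogeneous of degree $k\in(-1/r,0)$. We prove that the condition holds if and only if, for one choice of the uncertainty bounds, the robust controller keeps the state at the origin under small relative measurement errors. The controller is then globally finite time stabilizing for all bounds. When $u_0$ is a signed power of a switching function, the condition holds exactly above a critical gain. If the switching surface is also Lipschitz away from the origin, stabilization fails below this gain even with exact measurements. For the simplified Hong feedback on the double integrator, finite time convergence persists at the critical gain, with exact measurements, if and only if $k<-1/3$.

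## 1 Introduction

Finite time controllers for perturbed integrator chains are often designed in two steps. A continuous feedback $u_0$ is found for the pure chain, and a discontinuous term is then added to reject the uncertainty. It is natural to ask which feedbacks survive the second step.

Harmouche et al. [1] used a multiple of $\operatorname{sign}(u_0)$ as the added term. They proved finite time stability when $u_0$ has a Lyapunov function whose last partial derivative opposes $u_0$ and vanishes with it. They noted that the feedbacks of Hong [2] and Huang et al. [3] satisfy this geometric condition. They also gave a simplified form of Hong's feedback, which they studied for the pure chain only. Conditions of the same kind underlie the later designs [4,5]. Weng et al. [6] recently obtained feedbacks with this sign structure from optimal control, and Zapf et al. [7] automated the search for Lyapunov functions of given sliding mode algorithms. To our knowledge, the necessity of the geometric condition has not been studied.

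In the converse direction, Rosier [8] constructed homogeneous Lyapunov functions, and Clarke et al. [9] constructed smooth ones for differential inclusions with compact values. Ledyaev and Sontag [10] related robustness to measurement errors to the existence of smooth control Lyapunov functions. Levant [11] proved that homogeneous finite time stable inclusions tolerate small homogeneous perturbations. These results do not give the geometric condition. The closed loop of [1] is not homogeneous, and a Lyapunov function for fixed bounds only has to withstand bounded inputs. The geometric condition requires an infinite gain margin, as for the $L_gV$ feedbacks of [12].

This paper makes two contributions. The first is a converse theorem for every continuous homogeneous $u_0$ of the above degrees. Either the geometric condition holds, or arbitrarily small uncertainty and relative measurement errors drive the state out of the origin. Thus, in the presence of such errors, a controller of this type that can merely maintain the sliding mode $z=0$ also reaches it in finite time from everywhere. The second contribution concerns exact measurements and feedbacks given by a signed power of a switching function. For Lipschitz switching surfaces, the converse remains true except possibly at one critical gain. We solve the critical case for the simplified Hong feedback of order two, where the exception does occur.

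Section 2 formulates the problem. The converse theorem is proved in Section 3, the critical gain is studied in Section 4, and Section 5 concludes.

## 2 Problem Formulation

For $r\ge2$, consider the perturbed chain
$$\dot z=Jz+e_r\big(\varphi(t)+\gamma(t)u\big),\qquad Jz=(z_2,\dots,z_r,0),\tag{1}$$
where $e_r$ is the last basis vector of $\mathbb R^r$. The measurable functions $\varphi$ and $\gamma$ satisfy
$$\text{(H1)}\qquad |\varphi(t)|\le\bar\varphi,\qquad \gamma_m\le\gamma(t)\le\gamma_M .$$
The positive constants $\bar\varphi,\gamma_m,\gamma_M$ are called the *bounds*. We write $z=(x,y)$ with $y=z_r$, so that $\dot x=f(z):=(z_2,\dots,z_r)$. We also write $\partial_r=\partial/\partial z_r$, $\lfloor a\rceil^\theta=|a|^\theta\operatorname{sign}(a)$ and $a_\pm=\max(\pm a,0)$.

Fix $q>0$ and set
$$w_i=q+r+1-i,\qquad \delta_\lambda z=(\lambda^{w_i}z_i)_i,\qquad \|z\|=\max_i|z_i|^{1/w_i}.$$
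Let $S=\{\|z\|=1\}$ and $\|x\|=\|(x,0)\|$. A function $g$ is homogeneous of degree $m$ if $g(\delta_\lambda z)=\lambda^mg(z)$ for all $\lambda>0$. Throughout the paper,
$$\text{(H2)}\qquad u_0:\mathbb R^r\to\mathbb R\ \text{ is continuous and homogeneous of degree } q .$$
In the weights $1+(i-1)k$ of [1], this says that $F(z):=Jz+u_0(z)e_r$ has degree $k=-1/(q+r)$. Every $k\in(-1/r,0)$ is obtained in this way.

The robust controller of [1], applied to a measurement $\hat z$ of the state, is
$$u=\big(u_0(\hat z)+\bar\varphi\operatorname{sign}(u_0(\hat z))\big)/\gamma_m .\tag{2}$$
We say that $z'$ is *$\eta$-close* to $z$ if $|z_i'-z_i|\le\eta\|z\|^{w_i}$ for all $i$. A *solution with error level $\eta$* is an absolutely continuous curve that satisfies (1)–(2) almost everywhere, for some $\varphi,\gamma$ as in (H1) and some measurable $\hat z(t)$ that is $\eta$-close to $z(t)$. Exact measurement corresponds to $\eta=0$.

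As in [4], $\operatorname{sign}(0)=[-1,1]$. For $\eta=0$, this gives the Filippov solutions whenever $u_0$ takes both signs near each of its zeros, which is the case in Section 4.

## 3 Necessity of the geometric condition

We say that $u_0$ satisfies **Condition (G)** if there are a positive definite $C^1$ function $V$ on a neighborhood of the origin, $c>0$ and $\alpha\in(0,1)$ such that
$$\nabla V\cdot F\le-cV^\alpha,\qquad u_0\,\partial_rV\le0,\qquad u_0=0\Rightarrow\partial_rV=0 .\tag{3}$$
We first recall the result whose converse is sought.

**Theorem 1** [1]. *Under (G) and with exact measurement, Controller (2) stabilizes System (1) in finite time. The result is global if (3) holds on $\mathbb R^r$ with $V$ radially unbounded.*

The converse is the following.

**Theorem 2.** *Under (H2), the following statements are equivalent.*

*(i) $u_0$ satisfies (G).*

*(ii) Condition (3) holds on $\mathbb R^r$ with a homogeneous $V$ that is $C^\infty$ off the origin. Moreover, for some $\varepsilon>0$, $\partial_rV=0$ wherever $|u_0(z)|<\varepsilon\|z\|^q$.*

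*(iii) There are $\eta,C>0$ such that, for all bounds, every solution with error level $\eta$ satisfies $\|z(t)\|\le C\|z(0)\|$ and vanishes for $t\ge C\|z(0)\|$.*

*(iv) For some $\eta>0$ and one choice of the bounds, no solution with error level $\eta$ leaves the origin.*

*If they fail, then for every $\eta>0$ there are $\lambda>1$ and a curve satisfying*
$$z(0)=0,\qquad z(\lambda t)=\delta_\lambda z(t)\ne0\quad(t>0),\tag{4}$$
*which, for every choice of the bounds, is a solution with error level $\eta$ on some interval $[0,t_0]$, $t_0>0$.*

The proof uses trajectories of the pure chain whose inputs have no upper limit on their size. Let
$$I_0(z)=\{\omega\in\mathbb R:\ \omega\,u_0(z)\ge u_0(z)^2\}.$$
Under (2), the total input $\varphi+\gamma u$ belongs to $I_0(\hat z)$. Condition (3) is equivalent to the case $I=I_0$ of
$$\nabla V(z)\cdot(Jz+\omega e_r)\le-cV(z)^\alpha\quad\text{for all }\omega\in I(z).\tag{5}$$
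For $\varepsilon>0$ and $z\ne0$, define
$$I_\varepsilon(z)=\begin{cases}(u_0(z)-\varepsilon\|z\|^q,\ +\infty)&\text{if }u_0(z)\ge\varepsilon\|z\|^q,\\ (-\infty,\ u_0(z)+\varepsilon\|z\|^q)&\text{if }u_0(z)\le-\varepsilon\|z\|^q,\\ \mathbb R&\text{otherwise.}\end{cases}$$
These sets contain $I_0(z)$ and increase with $\varepsilon$. The graph of $I_\varepsilon$ is open.

An *arc* is a solution $z:[a,b]\to\mathbb R^r\setminus\{0\}$ of $\dot z=Jz+\omega(t)e_r$ with $\omega$ piecewise continuous. It is an *$\varepsilon$-arc* if the one-sided limits of $\omega$ lie in $I_\varepsilon(z(t))$ at all times. The $0$-arcs are called *exact*. These families are stable under restriction, concatenation and the rescaling $z(t)\mapsto\delta_\lambda z(t/\lambda)$.

A *loop* is an arc with $z(b)=\delta_\lambda z(a)$ for some $\lambda>1$. A family of arcs is *short* if $(b-a)/\|z(a)\|$ is bounded on it. A *$\sigma$-perturbation* of an arc is a trajectory $z'$ of the pure chain, with piecewise continuous input $\omega'$, such that $z'(t)$ is $\sigma$-close to $z(t)$ and $|\omega'-\omega|\le\sigma\|z\|^q$ at all times.

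We use three elementary facts.

**(F1)** For each $\varepsilon>0$ there is $\sigma>0$ such that $\sigma$-perturbations of $\varepsilon$-arcs are $2\varepsilon$-arcs. This follows from homogeneity and the uniform continuity of $u_0$ near $S$.

**(F2)** Let $C\ge1$, $0<h\le1/(2C)$ and $\sigma>0$. Consider an arc with $b-a\ge h\|z(b)\|$ that satisfies
$$\|z(t')\|\le C\big(\|z(t)\|+t'-t\big)\qquad(t\le t').\tag{6}$$
On the *window* $[b-h\|z(b)\|,b]$, we then have $\|z(t)\|\ge\|z(b)\|/(2C)$. There is $\mu=\mu(C,h,\sigma)>0$ such that every point $\mu$-close to $z(b)$ is the end point of a $\sigma$-perturbation that differs from the arc only on the window. To see this, rescale to $\|z(b)\|=1$ and use the controllability of the chain in time $h$.

**(F3)** Suppose that no $\varepsilon$-arc starting on $S$ stays in $\{\|z\|\ge1/2\}$ throughout $[0,T]$. Then the $\varepsilon$-arcs are short. Indeed, by rescaling, the successive halvings of the norm take a total time of at most $2T\|z(a)\|$.

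The first lemma closes long arcs into loops. Closing trajectories by controllability is a familiar device for control flows [13].

**Lemma 1.** *Let $\mathcal A$ and $\mathcal B$ be families of arcs, with $\mathcal A$ stable under restriction, and let $\Omega\subset\mathbb R^r$ be closed. Suppose that there are $C\ge1$, $0<h\le1/(2C)$ and $\mu>0$ such that every arc of $\mathcal A$ satisfies the following.*

*(a) Inequality (6) holds.*

*(b) If the arc avoids $\Omega$ on $(a,b)$, then $b-a\le C\|z(a)\|$.*

*(c) If $z(b)\in\Omega$ and $b-a\ge h\|z(b)\|$, then $z(a)$ is joined by an arc of $\mathcal B$ to every point $\mu$-close to $z(b)$.*

*Then $\mathcal A$ is short or $\mathcal B$ contains a loop.*

**Proof of Lemma 1.** Assume that $\mathcal B$ has no loop. Choose $\nu>0$ and a partition of $S$ into finitely many cells, say $P$, such that $\delta_{1+\nu}\xi'$ is $\mu$-close to $\xi$ whenever $\xi$ and $\xi'$ lie in the same cell.

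Take an arc of $\mathcal A$ on $[0,T]$. By (b), we may assume that it meets $\Omega$. Let $t_1$ be the last time at which it does. Given $t_n$, set $\rho_n=\|z(t_n)\|$, and let $t_{n+1}$ be the last time in $[0,t_n-h\rho_n]$ at which $z\in\Omega$, if there is one. The process stops at some $t_N$, since $\|z\|$ is bounded away from zero. Set $t_{N+1}=0$ and $\rho_{N+1}=\|z(0)\|$. By (b),
$$T-t_1\le C\rho_1,\qquad t_n-t_{n+1}\le h\rho_n+C\rho_{n+1}\quad(n\le N).\tag{7}$$
Together with (a), this gives $\rho_n\le4C^2\rho_{n+1}$.

Suppose that $n<n'\le N$ and that $z(t_n)$ and $z(t_{n'})$ project by dilation into the same cell. By (c), an arc of $\mathcal B$ joins $z(t_{n'})$ to $\delta_\lambda z(t_{n'})$ with $\lambda=(1+\nu)\rho_n/\rho_{n'}$. As there is no loop, $\rho_n\le\rho_{n'}/(1+\nu)$.

In chronological order, the numbers $\rho_n$ therefore decrease geometrically within each cell. They can reach a new maximum only at the first visit to a cell, so $\rho_n\le(4C^2)^P\|z(0)\|$. Summing (7) gives
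$$T\le(C+h)\sum_{n=1}^{N+1}\rho_n\le(C+h)\Big(1+P\big(1+\tfrac1\nu\big)(4C^2)^P\Big)\|z(0)\|.\qquad\blacksquare$$

**Lemma 2.** *If $u_0(e_r)<0<u_0(-e_r)$, there are $\varepsilon_0>0$ and $C\ge1$ such that all $\varepsilon_0$-arcs satisfy (6). Otherwise, for every $\varepsilon>0$, some $\varepsilon$-arc is a loop.*

**Proof of Lemma 2.** In the first case, let $H=\max(A\|x\|,|y|^{1/w_r})$. For $A\ge1$ large and $\varepsilon_0$ small, the equality $|y|^{1/w_r}=H$ implies $-\operatorname{sign}(y)u_0(z)\ge\varepsilon_0\|z\|^q$, and hence $y\dot y<0$. If $A|z_i|^{1/w_i}=H$ with $i<r$, the time derivative of this term is at most $A^{w_i}$. Thus $H$ grows at a bounded rate, which gives (6).

In the second case, suppose that $u_0(e_r)\ge0$, the other possibility being symmetric. Consider the trajectory from the origin with $y=Mt^{q+1}$. It satisfies (4) for every $\lambda$. As $M\to\infty$, its constant projection on $S$ tends to $e_r$, and $\omega/\|z\|^q=(q+1)M^{1/(q+1)}\to\infty$. For large $M$, its restriction to $[1,2]$ is an $\varepsilon$-arc and a loop. $\blacksquare$

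The last lemma is Rosier's averaging argument [8].

**Lemma 3.** *Let $I=I_\varepsilon$ with $\varepsilon\ge0$. Let $U$ be $C^1$ near an annulus $\{a\le\|z\|\le b\}$, $0<a<b$, with $\max_{\|z\|=a}U<\min_{\|z\|=b}U$. Suppose that $\nabla U(z)\cdot(Jz+\omega e_r)\le-1$ on the annulus for all $\omega\in I(z)$. Then (5) holds for all $z\neq0$ with a homogeneous positive definite $C^1$ function $V$, which is as smooth as $U$ off the origin.*

**Proof of Lemma 3.** Take a smooth nondecreasing $\psi$ such that $\psi(U)=0$ near the inner boundary and $\psi(U)=1$ near the outer one. Extend $\psi(U)$ by these constants to a function $\tilde U$ on $\mathbb R^r$. For $m>w_1$, set
$$V(z)=\int_0^\infty\tilde U(\delta_\lambda z)\,\lambda^{-m-1}d\lambda .$$
This function is positive definite and homogeneous of degree $m$, and it has the stated regularity. We have $\delta_\lambda(Jz+\omega e_r)=\lambda(J\delta_\lambda z+\lambda^q\omega e_r)$ and $I(\delta_\lambda z)=\lambda^qI(z)$. The left side of (5) is therefore at most
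$$-\int_{a/\|z\|}^{b/\|z\|}\psi'(U(\delta_\lambda z))\,\lambda^{-m}d\lambda .$$
This expression is continuous, negative and homogeneous of degree $m-1$. Hence (5) holds with $\alpha=1-1/m$. $\blacksquare$

**Proof of Theorem 2.** Clearly (ii) implies (i), and (iii) implies (iv). We connect the four statements through a fifth one:

(v) *For some $\varepsilon>0$, the $\varepsilon$-arcs are short.*

*Step 1: if (v) fails, the curves (4) exist, so (iv) fails.* We claim that for every $\varepsilon>0$ some $\varepsilon$-arc is a loop. By Lemma 2, we may assume that $\varepsilon\le\varepsilon_0$ and that (6) holds. Apply Lemma 1 with $\Omega=\mathbb R^r$, with $\mathcal A$ the $\varepsilon/2$-arcs and $\mathcal B$ the $\varepsilon$-arcs. Hypothesis (b) is trivial, and (c) follows from (F1) and (F2). This proves the claim.

Translate the loop in time so that its interval has the form $[a,\lambda a]$ with $a>0$, and extend it by (4). The resulting curve has an input $\omega(t)\in I_\varepsilon(z(t))$ with $|\omega(t)|=O(t^q)$.

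Given $\eta>0$, choose $\varepsilon\in(0,1)$ so small that two properties hold.

- If $|u_0(z)|<\sqrt\varepsilon\|z\|^q$, some zero of $u_0$ is $\eta$-close to $z$. By compactness, it can be chosen measurably.
- The point $\delta_\kappa z$, where $\kappa^q=1-\sqrt\varepsilon$, is $\eta$-close to $z$.

Let $\hat z$ be that zero when $|u_0(z)|<\sqrt\varepsilon\|z\|^q$, and let $\hat z=\delta_\kappa z$ otherwise. In the second case, $|u_0(\hat z)|\le|u_0(z)|-\varepsilon\|z\|^q$ and the sign of $u_0$ is unchanged. In both cases, $\omega\in I_0(\hat z)$. Set
$$\gamma=\gamma_m,\qquad \varphi=\omega-u_0(\hat z)-\bar\varphi\operatorname{sign}(u_0(\hat z)),\tag{8}$$
using the value $0$ for $\operatorname{sign}(0)$. Since $\omega\in I_0(\hat z)$, we have $|\varphi|\le\bar\varphi$ as long as $|\omega|\le\bar\varphi$. The curve is thus a solution on an initial time interval.

*Step 2: (v) implies (ii) and (iii).* Suppose that the $2\varepsilon$-arcs are short. Let $W(z)$ be the supremum of the durations of those that start at $z$, with $W(0)=0$. Solutions of $\dot z=F(z)$ are such arcs while they avoid the origin, so
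$$c_1\|z\|\le W(z)\le c_2\|z\|$$
for some $c_1,c_2>0$. The function $W$ is lower semicontinuous, because the input of a $2\varepsilon$-arc remains admissible from nearby initial points. By concatenation, $W(z(t))\le W(z(0))-t$ along $2\varepsilon$-arcs.

We smooth $W$ with a kernel that is invariant under a flow of the chain. Choose a row vector $K$ such that $B=J+e_rK$ has simple eigenvalues on the imaginary axis. Then $e^{tB}$ preserves the volume and a positive definite quadratic form. Let $j\ge0$ be a smooth function of this form, with integral $1$ and small support. Set
$$U(z)=\int W(z+\zeta)\,j(\zeta)\,d\zeta .$$
The function $U$ is $C^\infty$. Let $z(\cdot)$ be an $\varepsilon$-arc in $\{\|z\|>1/2\}$. By (F1), $z(t)+e^{tB}\zeta$ is a $2\varepsilon$-arc for every $\zeta$ in the support of $j$. Therefore
$$U(z(t))=\int W\big(z(t)+e^{tB}\zeta\big)\,j(\zeta)\,d\zeta\le U(z(0))-t .$$
A constant input $\omega\in I_\varepsilon(z)$ generates an $\varepsilon$-arc for small times. Hence $\nabla U(z)\cdot(Jz+\omega e_r)\le-1$ for $\|z\|>1/2$.

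Lemma 3, on $\{1\le\|z\|\le b\}$ with $b$ large, now gives (5) with $I=I_\varepsilon$. Where $I_\varepsilon(z)=\mathbb R$, this forces $\partial_rV=0$, which proves (ii).

For small $\eta$, we have $I_0(\hat z)\subset I_\varepsilon(z)$ whenever $\hat z$ is $\eta$-close to $z\neq0$. Thus $\dot V\le-cV^{1-1/m}$ along every solution with error level $\eta$, whatever the bounds. Since $V^{1/m}$ is comparable to $\|z\|$, (iii) follows.

*Step 3: (i) implies (v).* By Lemma 3, applied to a multiple of $V$ on a small annulus, we may assume that $V$ is homogeneous and satisfies (3) on $\mathbb R^r$. Euler's identity gives $\pm\partial_rV(\pm e_r)>0$, so the first case of Lemma 2 applies.

Choose $c_0>0$ with $\nabla V\cdot F\le-c_0$ on $\{\|z\|\ge1/2\}$, and choose $T>\max_SV/c_0$. Suppose that (v) fails. By (F3), there are $\varepsilon_n$-arcs $z^n=(x^n,y^n)$ on $[0,T]$ with $\varepsilon_n\to0$, $z^n(0)\in S$ and $\|z^n\|\ge1/2$. They are uniformly bounded by (6). Along a subsequence, $x^n\to x$ uniformly and $y^n\to y$ weakly in $L^2$.

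The inputs $\dot y^n$ need not be bounded, so we estimate $V$ along monotone paths. Let $a<b$ and suppose that $y^n(a)\le y^n(b)$, the other case being symmetric. The path
$$\bar y(t)=\min\Big\{y^n(b),\ \max_{[a,t]}y^n\Big\}$$
increases from $y^n(a)$ to $y^n(b)$. At almost every time at which $\dot{\bar y}>0$, we have $\bar y=y^n$ and $\dot y^n>0$, so $u_0(z^n)>-\varepsilon_n\|z^n\|^q$. By (3) and compactness, $\partial_rV(z^n)$ is then bounded above by a quantity that tends to zero with $\varepsilon_n$. Differentiating $V(x^n,\bar y)$ gives
$$V(z^n(b))-V(z^n(a))\le\int_a^b\nabla_xV(x^n,\bar y)\cdot f(z^n)\,dt+o_n\le C_1(b-a)+o_n,\tag{9}$$
where $o_n\to0$ independently of $a$ and $b$.

By (9), $V(z^n(t))-C_1t$ is within $o_n$ of its running minimum. Helly's theorem gives a subsequence along which $V(z^n(t))\to G(t)$ for all $t$, with $G(t)-C_1t$ nonincreasing. In particular $G(T)-G(0)\le\int_0^TG'$.

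Let $t$ be a Lebesgue point of $y$ at which $G'$ exists, and set $z^*=(x(t),y(t))$. Fix $\kappa\in(0,1/2)$. For small $\tau>0$, choose
$$a_n\in[t,t+\kappa\tau],\qquad b_n\in[t+\tau-\kappa\tau,t+\tau]$$
at which $y^n$ equals its mean over the respective interval. We let $n\to\infty$ and then $\tau\to0$. In this limit $z^n(a_n)$ and $z^n(b_n)$ tend to $z^*$, so $\|z^*\|\ge1/2$. We claim that
$$V(z^n(b_n))-V(z^n(a_n))\le\big(-c_0+O(\kappa)+o(1)\big)\tau .\tag{10}$$

If $u_0(z^*)=0$, use (9) on $[a_n,b_n]$. The factor $\nabla_xV(x^n,\bar y)$ tends uniformly to $\nabla_xV(z^*)$. Since $f$ is linear, the mean of $f(z^n)$ over $[t,t+\tau]$ tends to $f(z^*)$. As $\nabla_xV(z^*)\cdot f(z^*)=\nabla V(z^*)\cdot F(z^*)\le-c_0$, we obtain (10).

If $u_0(z^*)\ne0$, then for large $n$ the derivative $\dot y^n$ has the sign of $u_0(z^*)$ whenever $z^n$ lies in a fixed neighborhood of $z^*$. So $y^n$ cannot leave the interval between $y^n(a_n)$ and $y^n(b_n)$ and return to it. Hence $z^n$ stays near $z^*$ on $[a_n,b_n]$. There, (3) and the definition of $I_{\varepsilon_n}$ give $\dot V\le-c_0+O(\varepsilon_n)$, and (10) follows again.

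Applying (9) to the two remaining pieces of $[t,t+\tau]$ and letting $\kappa\to0$, we get $G'(t)\le-c_0$. Then $G(T)\le\max_SV-c_0T<0$, a contradiction. $\blacksquare$

## 4 Critical gain

We now turn to exact measurement, for the feedbacks
$$u_0=-l\lfloor s\rceil^\theta,\qquad s=y-v(x),\qquad \theta=\frac q{q+1},\qquad l>0,\tag{11}$$
where $v$ is continuous and homogeneous of degree $q+1$. Up to the parametrization of the degree, the simplified Hong feedback of [1, Proposition 1] is $u_0=v_r$, where
$$v_0=0,\qquad v_i=-l_i\lfloor z_i-v_{i-1}\rceil^{(w_i-1)/w_i}.$$
It has the form (11) with $v=v_{r-1}$. We call $\dot x=f(x,v(x))$ the *reduced system*.

**Theorem 3.** *There is $l^*\in[0,\infty]$ such that (11) satisfies (G) if and only if $l>l^*$.*

*(i) The gain $l^*$ is finite if and only if the reduced system is globally asymptotically stable.*

*(ii) Assume that $v$ is locally Lipschitz on $\mathbb R^{r-1}\setminus\{0\}$ and that $l<l^*$. Then, with exact measurement and for every choice of the bounds, the origin of (1)–(2) is not asymptotically stable. If $l^*<\infty$, a solution leaves the origin along an initial piece of a curve (4).*

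Part (i) is the classical argument of adding an integrator [8,14], and it is included because the proof of (ii) uses its construction. We use Rosier's theorem [8]: an asymptotically stable, continuous, homogeneous vector field has a $C^1$ homogeneous strict Lyapunov function of any sufficiently large degree.

**Proof of Theorem 3.** Increasing $l$ shrinks $I_0$ and so preserves (G). For a homogeneous $V$, the inequality $\nabla V\cdot F<0$ on $S$ is open in $l$, and the sign conditions do not depend on $l$. This gives $l^*$.

*Part (i).* If (G) holds, take $V$ as in Theorem 2(ii). It does not depend on $y$ near the surface $s=0$, away from the origin. So $V(x,v(x))$ is a strict Lyapunov function for the reduced system.

Conversely, let $U(x)$ be given by Rosier's theorem, with degree $m>w_1+w_r$. Choose $\beta>0$ such that $\nabla U(x)\cdot f(z)<0$ at the nonzero points of
$$K_\beta=\{z:\ |s|\le\beta\|x\|^{q+1}\}.$$
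Let $g$ be $C^1$ and homogeneous of degree $m-w_r$, equal to zero on $K_\beta$ and of the sign of $s$ elsewhere. Set
$$V(z)=U(x)+\int_{v(x)}^yg(x,\xi)\,d\xi .$$
The function $\int_0^{v(x)}g\,d\xi$ is $C^1$ for $x\ne0$, because $g$ vanishes near the surface. It is $C^1$ at $x=0$ by homogeneity. Thus $V$ is $C^1$ and positive definite, and it satisfies the sign conditions in (3). Moreover,
$$\nabla V\cdot F=\nabla_xV\cdot f-l\,|g|\,|s|^\theta .$$
The first term is negative on $S\cap K_\beta$, and $|g||s|^\theta>0$ on the rest of $S$. By compactness, (G) holds for large $l$.

*Part (ii), case $l^*=\infty$.* Along solutions of the reduced system, $y=v(x)$ is locally Lipschitz in time, with $|\dot y|\le C\|x\|^q$. Near the origin, these curves solve (1)–(2) with $u=0$ and $\varphi=\dot y$. Asymptotic stability of (1)–(2) would therefore imply that of the reduced system, which would be global by homogeneity. This contradicts (i).

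*Part (ii), case $l^*<\infty$.* Fix $l'\in(l,l^*)$. We first show that the exact arcs of gain $l'$ are not short, and then apply Lemma 1.

Fix $T>0$. Condition (G) fails at gain $l^*$, and hence so does statement (v) above. By (F3) and Lemma 2, for every small $\varepsilon$ there is an $\varepsilon$-arc $z$ of gain $l^*$ on $[0,T]$, with $z(0)\in S$ and $1/2\le\|z\|\le R$. Here $R$ does not depend on $\varepsilon$.

For $z$ in this annulus and a second point $\tilde z$, write $\tilde s=s(\tilde z)$. Since $x$ is bounded away from zero when $|s|$ is small, there are $d,L>0$ such that
$$|v(\tilde x)-v(x)|\le L|\tilde x-x|\quad\text{if }|s|\le d\text{ and }|\tilde x-x|\le d .$$
Choose $d'\in(0,d]$ such that $|\tilde z-z|\le d'$ implies
$$\tilde z\ne0,\qquad|\tilde s-s|\le d/2,\qquad l'|\tilde s|^\theta\le l^*|s|^\theta-d'\ \text{ if }|s|>d .$$
Let $0<\kappa\le d/2$. Take $\varepsilon$ with $\varepsilon R^q\le\min\{d',(l^*-l')\kappa^\theta\}$, an arc $z$ as above, and $\Lambda\ge\sup|\dot y|/\kappa$. Let $\tilde z$ be a solution, starting at $z(0)$, of the continuous system
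$$\dot{\tilde x}=f(\tilde z),\qquad \dot{\tilde y}=-l'\lfloor\tilde s\rceil^\theta-\Lambda\min(\tilde s_+,e_+)+\Lambda\min(\tilde s_-,e_-),\qquad e=\tilde y-y .$$
It is an exact arc of gain $l'$ as long as $|\tilde z-z|\le d'$. During that time, we claim that $e>L|\tilde x-x|+2\kappa$ implies $\dot e\le0$.

If $\tilde s\ge\kappa$, then $\dot{\tilde y}\le-\Lambda\kappa\le\dot y$. If $\tilde s<\kappa$, then $s\le d$ and $\dot{\tilde y}\le l'(\tilde s_-)^\theta$, and there are two cases.

- If $s<-d$, then $\dot y\ge l^*|s|^\theta-\varepsilon R^q\ge l'|\tilde s|^\theta$.
- If $|s|\le d$, then $s=\tilde s-e+v(\tilde x)-v(x)<\tilde s-2\kappa$. Thus $s<-\kappa$ and $|s|\ge\tilde s_-$. It follows that $\dot y\ge l^*|s|^\theta-\varepsilon R^q\ge l'(\tilde s_-)^\theta$.

This proves the claim. Together with the symmetric statement, it gives
$$|e(t)|\le L\max_{[0,t]}|\tilde x-x|+2\kappa .$$
Gronwall's lemma yields $|\tilde z-z|\le C_2\kappa$, where $C_2$ depends only on $L$ and $T$. For $C_2\kappa<d'$, the exact arc $\tilde z$ therefore exists on all of $[0,T]$. Since $T$ was arbitrary, the exact arcs of gain $l'$ are not short.

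Now let $\mathcal A$ and $\mathcal B$ be the exact arcs of gains $l'$ and $l$ respectively, and let $\Omega=\{|s|\ge\beta\|x\|^{q+1}\}$. Hypothesis (a) of Lemma 1 follows from Lemma 2. Hypothesis (b) holds because $U^{1/m}$ decreases at a uniform rate in $K_\beta$. Fix a constant $C$ that serves for both.

To check (c), note that off the surface $y$ moves only towards $v(x)$. Hence, for $t<t'$,
$$|s(t')|\le|s(t)|+\operatorname{osc}_{[t,t']}v(x).$$
By (6), continuity and homogeneity, there is $h'\in(0,1]$ such that an arc with $z(t)\in K_{\beta/2}$ avoids $\Omega$ on $[t,t+h'\|z(t)\|]$. Take $h=h'/(2C)$. If $z(b)\in\Omega$, the arc then avoids $K_{\beta/2}$ on the window of (F2). Outside $K_{\beta/2}$, the ratio $|s|/\|z\|^{q+1}$ is bounded away from zero. Since $l<l'$, there is a fixed $\sigma>0$ for which all $\sigma$-perturbations supported in the window are exact arcs of gain $l$. Thus (F2) gives (c).

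Lemma 1 provides an exact loop of gain $l$. Extend it by (4) and use (8) with $\hat z=z$. $\blacksquare$

For Lipschitz surfaces, only the gain $l=l^*$ remains. We settle it for the simplified Hong feedback of order two, with $l_1=1$:
$$u_0=-l\big\lfloor y+\lfloor x\rceil^p\big\rceil^\theta,\qquad p=\frac{q+1}{q+2}.\tag{12}$$

**Theorem 4.** *Let $r=2$, let $u_0$ be given by (12), and assume exact measurement.*

*(i) The feedback $u_0$ stabilizes the pure chain globally in finite time for every $l>0$, whereas $1/8<l^*<\infty$. The gain $l^*$ is the only one for which the solution of $\dot z=F(z)$ from $(1,-1)$ first meets the axis $y=0$ at $(-1,0)$.*

*(ii) Let $l=l^*$ and fix any bounds. Then (1)–(2) is globally asymptotically stable. It is finite time stable if and only if $q<1$, that is, $k<-1/3$.*

**Proof of Theorem 4.** Along $\dot z=F(z)$, the function $y^2/2+l\int_0^x\lfloor\xi\rceil^{p\theta}d\xi$ has derivative
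$$-l\,y\Big(\big\lfloor y+\lfloor x\rceil^p\big\rceil^\theta-\lfloor x\rceil^{p\theta}\Big),$$
which is negative for $y\ne0$. LaSalle's principle gives global asymptotic stability, and negative homogeneity gives finite time convergence [15]. By Theorem 3(i), $l^*<\infty$.

For the perturbed system we use a majorant curve, as is usual for second order sliding modes [16]. A solution starting at a point $z_0$ with $y<0$, or with $y=0<x$, goes through at most three phases.

1. While $s>0$, we have $\dot s\le-ls^\theta$, so the solution reaches $s=0$.
2. While $x>0$ and $s\le0$, the inequality $s\le0$ persists, $\dot x\le-x^p$, and $|y|$ decreases.
3. While $x\le0$ and $y<0$, we have $\dot y\ge l|y|^\theta$.

The solution thus reaches a point $(-a',0)$, $a'\ge0$, within a time $C\|z_0\|$, and $\|z\|\le C\|z_0\|$ meanwhile. The upper half-plane is symmetric.

Let $(-\chi(l),0)$ be the point reached by the solution of $\dot z=F(z)$ from $(1,-1)$. In the variables $\xi=-x$ and $E=y^2/2$, this solution satisfies
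$$\frac{dE}{d\xi}=-l\big\lfloor\sqrt{2E_+}+\lfloor\xi\rceil^p\big\rceil^\theta,\qquad E(-1)=\tfrac12 .\tag{13}$$
The right side is nonincreasing in $E$. So the forward solution $E_l$ is unique and depends continuously on $l$. It is strictly decreasing for $\xi>0$, so $\chi(l)-1$ has the sign of $E_l(1)$. On $[-1,1]$ we have $-2l<E_l'\le0$. Hence $\chi(l)>1$ for $l\le1/8$.

Consider a perturbed half-turn from $(a,0)$ to $(-a',0)$ that first meets $s=0$ at $x=b$. Let $M$ bound $|\dot y|$. Since $dE/d\xi=-\dot y$, we have $b^{2p}/2\le M(a-b)$. After this point, $E$ cannot exceed its value on the solution of $\dot z=F(z)$ from $(b,-b^p)$. Indeed, wherever it is larger, $s$ is more negative, and so $dE/d\xi$ is smaller. By homogeneity,
$$b+\frac{b^{2p}}{2M}\le a,\qquad a'\le\chi(l)\,b .\tag{14}$$

If $\chi(l)\le1$, the amplitudes of successive half-turns do not increase. The origin is then stable, and no solution leaves it. Theorem 3(ii) therefore gives $\chi(l)>1$ for $l<l^*$. For $l>l^*$, a homogeneous $V$ satisfying (3) gives
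$$V(1,0)\ge V(1,-1)>V(-\chi,0)\ge V(\chi^2,0),$$
where the last inequality repeats the first two in the upper half-plane. Thus $\chi(l)<1$. The continuity of $E_l(1)$ now gives $\chi(l^*)=1$ and $l^*>1/8$, which proves (i).

Let $l=l^*$, and let $a_n$ be the successive amplitudes of a solution. The solution is bounded, so one constant $M$ serves for all its half-turns. By (14),
$$a_{n+1}+\frac{a_{n+1}^{2p}}{2M}\le a_n .\tag{15}$$
Since $2p-1=q/(q+2)$, this gives $a_n=O(n^{-(q+2)/q})$, so the solution tends to zero. The $n$-th half-turn lasts $O(a_n^{1/(q+2)})=O(n^{-1/q})$. The total time is finite if $q<1$.

Conversely, start at $(a_0,0)$ with $a_0>0$ small. In each half-turn, move $y$ towards the curve $s=0$ with $|\dot y|=\bar\varphi$ until the curve is reached, and then follow $F$. By (8), this is a solution of (1)–(2). It gives equality in (15) with $M=\bar\varphi$, so $a_n\ge c\,n^{-(q+2)/q}$ for some $c>0$. Since $|y|\le a_n^p$ during the $n$-th half-turn, that half-turn lasts at least $a_n^{1-p}\ge c'n^{-1/q}$. For $q\ge1$, this solution never reaches the origin. $\blacksquare$

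**Discussion:** For the feedback (12) with exact measurement, Controller (2) is finite time stabilizing exactly when $l>l^*$, or when $l=l^*$ and $k<-1/3$. In the latter case (G) fails, so measurement errors cannot be dropped from Theorem 2(iv). For $0<l<l^*$, the feedback stabilizes the pure chain in finite time, but its robust version cannot hold the state at the origin for any $\bar\varphi>0$.

The size of $\bar\varphi$ plays no role because the two terms in (2) have different degrees. The uncertainty can cancel the sign term or leave it active, and the ratio $\bar\varphi/\|z\|^q$ is unbounded near the origin. A single bound therefore tests $u_0$ against arbitrarily large variations of gain.

## 5 Conclusions

We have characterized the geometric condition of [1] for continuous homogeneous feedbacks with degree $k\in(-1/r,0)$. It is equivalent to the invariance of the origin for one choice of the bounds under small relative measurement errors. It is also equivalent to global finite time stability under such errors, uniformly in the bounds. For the feedbacks (11) with a switching surface that is Lipschitz away from the origin, the condition is necessary for stabilization with exact measurement, except possibly at one critical gain. That case has been solved for the simplified Hong feedback of order two.

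Two questions remain open for $r\ge3$ with exact measurement. The first is the behavior at the critical gain. The second is whether Theorem 3(ii) extends to non-Lipschitz surfaces, including those of the simplified Hong feedback, for which we have proved failure below the critical gain only in the presence of arbitrarily small measurement errors.
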